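# Necessary and Sufficient Principles for Fitted Distributional Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted distributional evaluation (FDE) estimates the return distribution of a policy by repeatedly minimizing a discrepancy between a model and its Bellman backups. We determine exactly which discrepancies make it work, assuming only continuity. With Bellman-complete models, they are the Bregman divergences. With convex models that merely contain the truth, they are the Bregman divergences that are jointly convex, translation invariant and scale sensitive. The scale exponent equals the exponent of the distribution shift that FDE tolerates. With misspecified convex models, a unique limit is guaranteed only for squared inner-product distances. For the standard losses we obtain sharp thresholds at every discount factor. Energy distances tolerate some shift, the Kullback–Leibler divergence is safe on-policy and no further, and Gaussian and Matérn kernels can fail even on-policy. We also prove a finite-sample oracle inequality that needs neither completeness nor data splitting.

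## 1 Introduction

Distributional reinforcement learning studies the law of the discounted return rather than its mean [5]. In off-policy evaluation, this law must be estimated from transitions logged under another policy. A natural approach is to imitate fitted Q-evaluation: form Bellman backups from the current estimate, fit the model to them, and repeat [11, 21]. The backups are now probability measures, so one must choose a discrepancy to replace the squared loss.

Hong, Wang, Qi and Wong [11] made this choice the subject of a general theory. They combined functional Bregman divergences with metrics that are scale sensitive, location insensitive and convex, and derived error bounds for many losses. They left three questions open:

- Is the Bregman property necessary?
- Can the data be reused across iterations?
- What happens if the model is not closed under the Bellman operator, that is, not *complete*?

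The last question governs the choice of loss. Under completeness, all Bregman divergences produce the same population iterates, so stability cannot distinguish between them.

Earlier guarantees without completeness concern particular losses. The classical case is the squared loss for value functions [14, 15], recently developed for convex classes and occupancy weights by van der Laan and Kallus [16]. The same Hilbert-space argument covers the Cramér distance with linear features [7] and kernel distances with categorical models [20]. A Kullback–Leibler (KL) analogue for occupancy ratios appears in [17].

Two other works address the choice of loss. Bellemare et al. [6] proposed scale sensitivity, sum invariance and unbiased gradients as desirable properties. Debes and Tuytelaars [10] characterize the kernels for which the exact Bellman operator contracts. To our knowledge, no earlier result characterizes the losses for which the fitted algorithm converges.

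Our contributions are as follows.

1. *Characterization of valid discrepancies.* We give necessary and sufficient conditions for complete models, for realizable convex models, and for uniqueness of the limit under misspecification. See Theorems 3.1, 3.2 and 3.7. Theorem 3.2 is the main result.
2. *Sharp thresholds.* We compute the exact distribution shift tolerated by the standard losses, and bound the shift that any density-free loss can tolerate. See Table 1 and Proposition 3.6.
3. *Statistical analysis without completeness.* The same conditions imply the variance bound needed for fast rates. This yields an oracle inequality with full data reuse. See Theorem 3.9.

## 2 Fitted distributional evaluation under distribution shift

Write $g_{r,c}P$ for the law of $r+cZ$ when $Z\sim P$, and put $g_c=g_{0,c}$. Let $\mathcal P$ be a nonempty convex set of laws on $\mathbb R^d$ with finite mean, closed under $g_{r,c}$ for all $r\in\mathbb R^d$ and $c>0$. Examples are the compactly supported laws and the finite Gaussian mixtures. Sums of laws always denote mixtures.

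### 2.1 The algorithm

A *task* consists of a Markov decision process with finitely many actions and discount $\gamma\in(0,1)$, a target policy $\pi$, and a data distribution $\rho$ on the set $\mathcal X$ of nonterminal state–action pairs. Terminal states are allowed but not required. Each has a single action and a known payoff law in $\mathcal P$, which is the value of every $\Upsilon\in\mathcal P^{\mathcal X}$ there.

Let $X\sim\rho$, let $(R,S')$ be the resulting reward and next state, and let $X'=(S',A')$ with $A'\sim\pi(\cdot|S')$. The backup and the Bellman operator are
$$\Psi(\Upsilon)=\sum_{a'}\pi(a'|S')\,g_{R,\gamma}\Upsilon(S',a'),\qquad \mathcal T\Upsilon(x)=\mathbb E[\Psi(\Upsilon)\mid X=x].$$
The operator $\mathcal T$ is a $\gamma$-contraction in the supremum of the Wasserstein-1 distance [5], and its fixed point is the return distribution $\Upsilon_\pi$. Convergence refers to this metric.

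Given a discrepancy $\mathfrak d$ and a model $\mathcal M\subseteq\mathcal P^{\mathcal X}$, a *run* is any sequence in $\mathcal M$ with
$$\Upsilon_t\in\arg\min_{\Upsilon\in\mathcal M}\ \mathbb E\,\mathfrak d\big(\Upsilon(X),\Psi(\Upsilon_{t-1})\big),\qquad t\ge1. \tag{1}$$
An *empirical run* replaces the expectation by the average over $N$ i.i.d. transitions, using the same sample at every step. We measure error by
$$\mathcal E(\Upsilon)=\mathbb E\,\mathfrak d\big(\Upsilon(X),\Upsilon_\pi(X)\big).$$

A task is *finite* if it has finitely many states and reward values, $\rho>0$, and $\Upsilon_\pi\in\mathcal P^{\mathcal X}$. A model is *realizable* if it contains $\Upsilon_\pi$, and *complete* if $\mathcal T\mathcal M\subseteq\mathcal M$. A *polytope* is the convex hull of finitely many elements of $\mathcal P^{\mathcal X}$, and a *segment* is the convex hull of two.

### 2.2 Distribution shift

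**Definition 2.1.** The *shift* of a task is the least $\kappa$ such that $\mathbb P(X'\in E)\le\kappa\rho(E)$ for all measurable $E\subseteq\mathcal X$.

Suppose that $\rho$ is the stationary or episodic visitation distribution of a behavior policy $b$. Then $\kappa\le\sup\pi(a|s)/b(a|s)$. In particular, on-policy data have $\kappa\le1$. If the data are reweighted to a discounted occupancy of $\pi$, as in [16], then $\kappa\le1/\gamma$.

### 2.3 Discrepancy measures

**Definition 2.2.** A *discrepancy* is a map $\mathfrak d:\mathcal P\times\mathcal P\to[0,\infty)$ that vanishes exactly on the diagonal and has the following continuity property. For any $P_1,\dots,P_k\in\mathcal P$, the quantity $\mathfrak d(g_c\sum_ju_jP_j,\ g_c\sum_jv_jP_j)$ is jointly continuous in $c>0$ and the probability vectors $u,v$.

The first argument is the prediction and the second is the target. We assume no smoothness, symmetry or triangle inequality. Consider four properties.

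- **(B)** *Bregman:* for all $P,P'$, the map $Q\mapsto\mathfrak d(P,Q)-\mathfrak d(P',Q)$ is affine.
- **(S$_\lambda$)** *Scale:* $\mathfrak d(g_cP,g_cQ)\le c^\lambda\,\mathfrak d(P,Q)$ for $0<c\le1$.
- **(L)** *Location:* $\mathfrak d(g_{r,1}P,g_{r,1}Q)=\mathfrak d(P,Q)$ for all $r$.
- **(C)** *Convexity:* $\mathfrak d$ is jointly convex in $(P,Q)$.

We call $\mathfrak d$ **$\lambda$-admissible** if it has all four. In [11], analogues of the last three are imposed on an auxiliary metric. Here they are properties of the loss itself.

Property (B) says that $\mathfrak d(P,Q)=\Phi(Q)-A_P(Q)$, where $\Phi=\mathfrak d(P_0,\cdot)$ is strictly convex and $A_P$ is an affine function supporting $\Phi$ at $P$. This is the definition of a functional Bregman divergence, with any affine functional allowed as a subgradient. On finitely supported laws, it says exactly that $\mathfrak d$ is the divergence of the strictly proper score $-\mathfrak d(P,\delta_y)$.

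## 3 Theoretical results

Throughout, $\mathfrak d$ is a discrepancy. Proofs are in Appendix B.

### 3.1 Complete models

**Theorem 3.1.** The following are equivalent.

(a) For every finitely valued random $\Psi\in\mathcal P$, the unique minimizer of $P\mapsto\mathbb E\,\mathfrak d(P,\Psi)$ is $\mathbb E\Psi$.

(b) In every finite task, every run on a complete realizable model converges to $\Upsilon_\pi$.

(c) $\mathfrak d$ satisfies (B).

Statement (a) is principle (P2) of [11] for finite tasks, so this answers their necessity question. Related characterizations of losses that elicit a mean are classical [1, 2, 12]. We give a short proof that needs neither finite dimension nor differentiability.

### 3.2 Convex models without completeness

**Theorem 3.2.** For every $\lambda\in\mathbb R$, the following are equivalent.

(a) For every $\gamma$ and every finite task with $\kappa\le\gamma^{-\lambda}$, every run on a realizable polytope converges to $\Upsilon_\pi$.

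(b) Statement (a) holds for acyclic one-action tasks and realizable segments.

(c) $\mathfrak d$ is $\lambda$-admissible.

(d) In every finite task, every run on a convex model, realizable or not, satisfies
$$\mathcal E(\Upsilon_t)\ \le\ \inf_{\Upsilon\in\mathcal M}\mathcal E(\Upsilon)+\kappa\gamma^\lambda\,\mathcal E(\Upsilon_{t-1}).\tag{2}$$

Thus consistency on one-parameter models already forces a quantitative bound on all convex models. When $\kappa\gamma^\lambda<1$, inequality (2) gives
$$\limsup_t\mathcal E(\Upsilon_t)\le\frac{\inf_{\mathcal M}\mathcal E}{1-\kappa\gamma^\lambda}.$$
This extends the bounds of Tsitsiklis–Van Roy type [7, 15] beyond quadratic losses. Only $\Upsilon_\pi$ must be well approximated, and no inherent Bellman error appears.

**Remark 3.3.** Sufficiency rests on the five-point property of Csiszár and Tusnády [9], whose extension to jointly convex Bregman divergences is known in optimization [4]. The main new step is the converse. It turns any single violation of (S$_\lambda$), (L) or (C), however small, into an unstable task. The construction descends from the two-state example of [14], with a long ramp that removes the slack in that example.

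**Remark 3.4.** The tasks constructed when (S$_\lambda$), (L) or (C) fails are robust. Empirical runs started in a fixed subinterval of the model stay away from $\Upsilon_\pi$ forever, with probability tending to one as $N\to\infty$. For $\lambda\ge0$, their data distribution is the visitation distribution of a behavior policy with $\pi/b\le\gamma^{-\lambda}$.

For the standard losses, the threshold is sharp at each fixed discount factor.

**Table 1.** Exponents on finite Gaussian mixtures in $\mathbb R^d$. Definitions are in Appendix A.

| Discrepancy | $\lambda$ | Always consistent on-policy | Squared inner-product distance |
|---|---|---|---|
| Energy, $0<\beta<2$ | $\beta$ | yes | yes |
| Cramér ($d=1$) | $1$ | yes | yes |
| Ranked logarithmic ($d=1$) | $1$ | yes | no |
| KL | $0$ | yes | no |
| Coulomb ($d\ge2$) | $2-d$ | only for $d=2$ | yes |
| PDF-$L_2$ | $-d$ | no | yes |
| RBF, Matérn | $-d$ | no | yes |

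**Proposition 3.5.** Take a row of Table 1, and fix $\gamma\in(0,1)$ and $\kappa_0>0$. Every run on every realizable polytope converges to $\Upsilon_\pi$, in every finite task with discount $\gamma$ and shift at most $\kappa_0$, if and only if $\kappa_0\gamma^\lambda\le1$.

Energy distances attain every exponent in $(0,2)$. No density-free loss can exceed this range.

**Proposition 3.6.** If $\mathcal P$ contains the point masses, no discrepancy is $\lambda$-admissible with $\lambda>2$.

By Theorem 3.2, such a loss cannot improve on the exponent 2 of ordinary fitted Q-evaluation [16].

### 3.3 Uniqueness under misspecification

Inequality (2) confines the iterates to a neighborhood of the truth. Where they end up may still depend on the initialization.

**Theorem 3.7.** Let $\mathfrak d$ be $\lambda$-admissible. The following are equivalent.

(a) In every finite task with $\kappa\gamma^\lambda<1$, and for every polytope, all runs converge to a common limit.

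(b) $\mathfrak d(P,Q)=\|P-Q\|^2$ for an inner-product norm on the span of $\mathcal P-\mathcal P$.

These are the squared inner-product-space metrics that [11] uses for its tabular analysis. The theorem identifies the property that distinguishes them from all other admissible losses.

### 3.4 Finite samples in possibly non-tabular settings

The state space may now be arbitrary. We assume that all functions and suprema below are measurable.

**Assumption 3.8.** There is a set $\mathcal P_0\subseteq\mathcal P$, closed under mixtures, such that:

(i) $\mathcal P_0$ contains $\Psi(\Upsilon_\pi)$ and all values of all $\Upsilon\in\mathcal M$, and $\mathfrak d\le1$ on $\mathcal P_0\times\mathcal P_0$.

(ii) On $\mathcal P_0$, properties (B) and (C) hold for arbitrary mixtures as well as finite ones.

(iii) For some $A>0$ and $\alpha\in(0,2)$, the $\epsilon$-covering number of $\mathcal M$ is at most $\exp(A\epsilon^{-\alpha})$ in the pseudometric
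$$m(\Upsilon,\Upsilon')=\sup_x\sup_{Q\in\mathcal P_0}\big|\mathfrak d(\Upsilon(x),Q)-\mathfrak d(\Upsilon'(x),Q)\big|.$$

After normalization, (i) and (ii) hold for energy distances whenever all the laws involved are supported in one compact set.

**Theorem 3.9.** Let $\mathfrak d$ be $\lambda$-admissible with $\lambda\ge0$, let $\zeta=\kappa\gamma^\lambda<1$, and let $\mathcal M$ be convex. Under Assumption 3.8, with probability at least $1-\delta$, every empirical run satisfies, for all $T$,
$$\mathcal E(\Upsilon_T)\le\Big(\frac{1+\zeta}2\Big)^T+\frac{3\inf_{\mathcal M}\mathcal E}{1-\zeta}+C\left\{\big(N(1-\zeta)^2\big)^{-\frac2{2+\alpha}}+\frac{\log(2/\delta)}{N(1-\zeta)^2}\right\}.$$
The constant $C$ depends only on $A$ and $\alpha$.

For example, take the Cramér loss with returns in $[0,1]$. Then $m\le2\sup_x\mathbb W_1$ and $\mathbb W_p^{2p}\le\mathfrak d$. If the model is realizable, $\kappa<1/\gamma$, and $T$ is a large enough multiple of $\log N$, we obtain
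$$\big\{\mathbb E\,\mathbb W_p^{2p}(\Upsilon_T(X),\Upsilon_\pi(X))\big\}^{1/(2p)}=O_P\big(N^{-1/(p(2+\alpha))}\big).$$
This is the rate of [11, Table 2], without its logarithm and without data splitting. Convexity and the shift condition replace completeness. The error here is averaged over $\rho$, and a coverage constant transfers it to other distributions.

## 4 A worked example

Let $d=1$ and $\gamma=0.95$. Consider a deterministic path $x_0\to\dots\to x_{99}\to x_{100}$ with zero rewards and terminal payoff $P=N(0,1)$. The data are on-policy, so $\rho$ is uniform. With $Q=N(1,1)$, take the model
$$\Upsilon_\theta(x_t)=g_{\gamma^{100-t}}\big((1-\theta w_t)P+\theta w_tQ\big),\qquad\theta\in[0,1],$$
where $w_t=\gamma^{(100-t)/2}$ for $t<100$ and $w_{100}=0$. The truth is $\theta=0$.

For a quadratic loss homogeneous of degree $\lambda$, the step from $\theta'$ minimizes $\sum_{t<100}\gamma^{\lambda(100-t)}(\theta w_t-\theta'w_{t+1})^2$. The Cramér loss gives $\theta\approx0.926\,\theta'$, so every run converges to the truth. The PDF-$L_2$ loss gives
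$$\theta=\min\{1,\ 0.99\,\gamma^{-1/2}\theta'\}\approx\min\{1,\ 1.016\,\theta'\}.$$
Every run not started at the truth then converges to the worst member of the model. Both losses are Bregman divergences, and both are consistent under completeness.

## 5 Discussion

The choice of discrepancy is governed by three nested classes. Complete models require a Bregman divergence. Convex models also require (S$_\lambda$), (L) and (C), with $\lambda$ set by the distribution shift. A unique limit under misspecification further requires an inner product. Energy distances belong to all three classes and approach the largest possible exponent.

These results have limits.

- They are worst-case statements about convex models, and give no guarantee for general neural networks.
- The counterexamples are episodic. Those for RBF and Matérn kernels use returns that are large relative to the bandwidth.
- Theorem 3.2 ranges over all discount factors. For a single discount factor, we have determined the threshold only for Table 1.
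- Theorem 3.9 excludes the boundary $\kappa\gamma^\lambda=1$, which contains KL with stationary on-policy data.
- We do not know whether $\lambda=2$ is attained.

## Appendix A. Definitions of the divergences

For a kernel $K$, the squared maximum mean discrepancy is $\iint K(x-y)\,d(P-Q)(x)\,d(P-Q)(y)$.

- The *energy* loss uses $K(z)=-\|z\|^\beta$.
- The *Coulomb* loss uses $-\log\|z\|$ for $d=2$ and $\|z\|^{2-d}$ for $d\ge3$.
- The *RBF* and *Matérn* losses equal $\int|\hat P-\hat Q|^2\omega$. Here hats denote characteristic functions, and the spectral density $\omega$ is positive, continuous, integrable and radially decreasing.

In terms of densities $p,q$ and distribution functions $F_P,F_Q$, the remaining losses are as follows.

- *Cramér* is $\int(F_P-F_Q)^2$.
- *PDF-$L_2$* is $\int(p-q)^2$.
- *KL* is $\int q\log(q/p)$.
- *Ranked logarithmic* [13] is $\int\mathrm{kl}(F_Q(z)\,\|\,F_P(z))\,dz$, where $\mathrm{kl}$ is the Bernoulli KL divergence.

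On finite mixtures of nondegenerate Gaussians, all of these are finite and satisfy (B), (L) and (C). All except RBF and Matérn are exactly homogeneous, with the degree given in Table 1.

Continuity is immediate for the quadratic losses. For the two logarithmic losses it follows by dominated convergence, since $|\log p|$, $|\log F_P|$ and $|\log(1-F_P)|$ grow at most quadratically, uniformly in the mixture weights. These two losses are not quadratic, because their second derivatives along a segment are strictly convex.

## Appendix B. Technical proofs

We first prove two consequences of (B) and (C), which give sufficiency. We then build the unstable tasks used in Theorems 3.2 and 3.7 and Proposition 3.5. Finally, a variance inequality gives Proposition 3.6 and Theorem 3.9.

### B.1 Two consequences of the Bregman property

Let $\bar Q=\sum_jp_jQ_j$. Applying (B) with $P'=\bar Q$ gives
$$\sum_jp_j\,\mathfrak d(P,Q_j)=\mathfrak d(P,\bar Q)+\sum_jp_j\,\mathfrak d(\bar Q,Q_j).\tag{3}$$
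Hence, under (B), the objective (1) of a finite task equals $\sum_x\rho(x)\,\mathfrak d(\Upsilon(x),\mathcal T\Upsilon_{t-1}(x))$ plus a term free of $\Upsilon$.

**Lemma B.1.** Assume (B). Let $P_s=(1-s)P^*+sP$ and $Q_s=(1-s)P^*+sQ$. Then $\mathfrak d(P_s,Q_s)=o(s)$ as $s\downarrow0$.

*Proof.* The function $\ell_s=\mathfrak d(P_s,\cdot)-\mathfrak d(Q_s,\cdot)$ is affine, so
$$\mathfrak d(P_s,Q_s)+\mathfrak d(Q_s,P_s)=\ell_s(Q_s)-\ell_s(P_s)=s\{\ell_s(Q)-\ell_s(P)\}.$$
The term in braces tends to zero by continuity. ∎

**Lemma B.2 (five-point property; cf. [4, 9]).** Assume (B) and (C). For finite tuples of laws, put $D(P,Q)=\sum_i\omega_i\,\mathfrak d(P_i,Q_i)$ with $\omega_i>0$. Let $\hat P$ minimize $D(\cdot,Q)$ over a convex set containing $P^\circ$, and let $Q^*$ be any tuple. Define
$$f(s)=D\big((1-s)\hat P+sP^\circ,\ (1-s)Q+sQ^*\big),\qquad G=f(0)+f(1)-2f(\tfrac12)\ge0.$$
Then
$$D(\hat P,Q^*)\le D(P^\circ,Q^*)+D(Q,Q^*)-G.$$

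*Proof.* Let $P_s,Q_s$ be the two arguments in $f(s)$, and put $J_s=(1-s)D(Q_s,Q)+sD(Q_s,Q^*)$. Apply (3) with prediction $P_s$, and then with prediction $Q$:
$$(1-s)D(P_s,Q)+sD(P_s,Q^*)=f(s)+J_s,\qquad sD(Q,Q^*)=D(Q,Q_s)+J_s\ge J_s.$$
Minimality gives $D(P_s,Q)\ge f(0)$. For $s\le\frac12$, convexity of $f$ gives $f(s)\le(1-s)f(0)+sf(1)-sG$. Therefore $D(P_s,Q^*)\le f(1)-G+D(Q,Q^*)$. Let $s\downarrow0$. ∎

### B.2 Proof of Theorem 3.1

**(c)⇒(b).** By (3) and completeness, $\Upsilon_t=\mathcal T\Upsilon_{t-1}$.

**(b)⇒(a).** Let $\Psi=Q_j$ with probability $p_j$, and let $P\ne\bar Q=\mathbb E\Psi$. Take one nonterminal state that moves, with probability $p_j$ and zero reward, to a terminal state with payoff $g_{1/\gamma}Q_j$. This task has shift zero, and the segment from $\bar Q$ to $P$ is complete and realizable.

The objective does not depend on the previous iterate, so each of its minimizers forms a constant run. A minimizer exists by continuity, and (b) forces every minimizer to be $\bar Q$. Hence $\bar Q$ has strictly smaller loss than $P$.

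**(a)⇒(c).** Put $h(P)=\sum_jp_j\mathfrak d(P,Q_j)-\mathfrak d(P,\bar Q)$. We must show that $h(P)=h(P')$ for all $P,P'$. Fix $\eta\in(0,1)$ and let
$$P_u=(1-\eta)\{(1-u)P+uP'\}+\eta\bar Q.$$
Consider two random targets with mean $P_u$. Both equal $P$ with probability $(1-\eta)(1-u)$ and $P'$ with probability $(1-\eta)u$. Otherwise the first equals $\bar Q$, while the second equals $Q_j$ with conditional probability $p_j$.

For $u<v$, let $\Delta=\mathfrak d(P_v,\cdot)-\mathfrak d(P_u,\cdot)$. By (a), $\Delta$ has nonnegative expectation under both targets with mean $P_u$, and nonpositive expectation under both targets with mean $P_v$. Subtracting the inequalities for targets of opposite types gives
$$\eta\,|h(P_v)-h(P_u)|\le(1-\eta)(v-u)\{\Delta(P)-\Delta(P')\}.$$
Sum this over a partition of $[0,1]$ into $n$ equal parts. The terms in braces telescope, so $|h(P_1)-h(P_0)|=O(1/n)$. Thus $h(P_1)=h(P_0)$. Let $\eta\downarrow0$. ∎

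### B.3 Sufficiency in Theorem 3.2

**(c)⇒(d).** Apply Lemma B.2 with weights $\rho$, $\hat P=\Upsilon_t$, $Q=\mathcal T\Upsilon_{t-1}$ and $Q^*=\Upsilon_\pi=\mathcal T\Upsilon_\pi$. By (C), (L), (S$_\lambda$) and Definition 2.1,
$$D(Q,Q^*)\le\gamma^\lambda\,\mathbb E\,\mathfrak d\big(\Upsilon_{t-1}(X'),\Upsilon_\pi(X')\big)\le\kappa\gamma^\lambda\,\mathcal E(\Upsilon_{t-1}).\tag{4}$$
Terminal states contribute zero. Taking the infimum over $P^\circ\in\mathcal M$ gives (2).

**(c)⇒(a).** Now take $P^\circ=\Upsilon_\pi$. The gap in Lemma B.2 is then a continuous function $G(\Upsilon_t,\Upsilon_{t-1})$ on the compact set $\mathcal M^2$. Since $\kappa\gamma^\lambda\le1$,
$$\mathcal E(\Upsilon_t)\le\mathcal E(\Upsilon_{t-1})-G(\Upsilon_t,\Upsilon_{t-1}),$$
so the gap tends to zero.

Let $\Omega$ be the set of limit points of the run. For each $\Upsilon'\in\Omega$, passing to a subsequence gives $\Upsilon\in\Omega$ with $G(\Upsilon',\Upsilon)=0$. The corresponding convex function $f$ is then affine, with $f(1)=0$, so $f(1-s)=sf(0)$. Lemma B.1 forces $f(0)=0$, which means $\Upsilon'=\mathcal T\Upsilon$.

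Thus $\Omega\subseteq\mathcal T\Omega$. Since $\Omega$ is bounded and $\mathcal T$ is a contraction, $\Omega=\{\Upsilon_\pi\}$. The implication (a)⇒(b) is trivial.

### B.4 Constructing unstable tasks

**Lemma B.3 (traps).** Let $I=[0,1]$ or $[-1,1]$, and let $F_0(\theta,\theta')=S(\theta-m\theta')^2+C(\theta')$ with $S>0$ and $m>1$. Suppose that $|F-F_0|\le S(1-1/m)^2/3$ on $I^2$. Then for $\theta'\in[1/m,1]$, all minimizers of $F(\cdot,\theta')$ lie in $[1/m,1]$. If $I=[-1,1]$, the same holds for $[-1,-1/m]$.

*Proof.* If $\theta\le1/m\le\theta'$, then
$$F_0(\theta,\theta')-F_0(1,\theta')\ge S(1-\theta)^2\ge S(1-1/m)^2.$$
Hence $F(\theta,\theta')>F(1,\theta')$. The negative interval is symmetric. ∎

We apply this to affine models $\theta\mapsto\Upsilon_\theta$ whose objective equals $F$ up to a positive factor and an additive function of $\theta'$. The conclusion shows that the objective is not constant in $\theta$, so such a parametrization is injective.

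A *ladder* is a finite one-action process with levels $0,\dots,n$. Level 0 has one state, every transition advances one level, and level $n$ is terminal. Let $\mu_t$ be the law of the state at level $t$, which we take to have full support. Each terminal state $z$ carries two laws $P_z,Q_z$. Let $\Upsilon^u$ be the return distribution under the payoffs $(1-u)P_z+uQ_z$. It is affine in $u\in[0,1]$. Put
$$D_t(u,v)=\sum_x\mu_t(x)\,\mathfrak d\big(\Upsilon^u(x),\Upsilon^v(x)\big),\qquad\varphi_t=D_t(0,\cdot).$$
A *bump* is a smooth probability density with compact support in $(0,1)$.

**Lemma B.4.** Assume (B). Fix a ladder with discount $\gamma$, a number $\kappa>0$ and a bump $k$. Put $a_t=\kappa^{-t}\int k''\varphi_t$. Suppose that some reals $w_0,\dots,w_n$ with $w_n=0$ satisfy
$$\sum_{t<n}a_tw_t(w_{t+1}-w_t)>0.\tag{5}$$
Then there is a finite acyclic one-action task with discount $\gamma$ and shift at most $\kappa$, together with a realizable segment on which some run stays bounded away from $\Upsilon_\pi$.

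*Proof.* **Smoothing.** By (B), the function $\varphi_t-D_t(u,\cdot)$ is affine. It lies below $\varphi_t$ and touches it at $u$. Hence $\varphi_t$ is convex, $a_t\ge0$, and for almost every $u$ and all $v$,
$$D_t(u,v)=\varphi_t(v)-\varphi_t(u)-\varphi_t'(u)(v-u).$$
The function $\psi_t(u)=\int k(\xi)\varphi_t(\xi+u)\,d\xi$ is smooth near zero, with $\psi_t''(0)=\int k''\varphi_t$. For small $u,v$,
$$\int k(\xi)D_t(\xi+u,\xi+v)\,d\xi=\psi_t(v)-\psi_t(u)-\psi_t'(u)(v-u).\tag{6}$$
By Taylor's theorem, as $\varepsilon\downarrow0$,
$$\frac2{\varepsilon^2}\sum_{t<n}\kappa^{-t}\int k(\xi)\,D_t(\xi+\varepsilon\theta w_t,\ \xi+\varepsilon\theta'w_{t+1})\,d\xi\ \longrightarrow\ \sum_{t<n}a_t(\theta w_t-\theta'w_{t+1})^2\tag{7}$$
uniformly on $[0,1]^2$.

The limit has the form $F_0$ of Lemma B.3, with $S=\sum a_tw_t^2$ and $m=\sum a_tw_tw_{t+1}/S$. Condition (5) gives $S>0$ and $m>1$. Fix $\varepsilon$ small. Then replace $k$ by a discrete law $\sum_jk_j\delta_{\xi_j}$ on its support. By uniform continuity, we can keep the left side of (7) within half the tolerance of Lemma B.3.

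**The task.** Take one copy of the ladder for each $j$, with payoffs $(1-\xi_j)P_z+\xi_jQ_z$. For $x$ at level $t<n$ of copy $j$, set
$$\rho(j,x)\propto k_j\kappa^{-t}\mu_t(x),\qquad\Upsilon_\theta(j,x)=\Upsilon^{\xi_j+\varepsilon\theta w_t}(x),\quad\theta\in[0,1].$$
The shift is at most $\kappa$, and $\theta=0$ gives $\Upsilon_\pi$. Since $w_n=0$, at every nonterminal level we have
$$\mathcal T\Upsilon_{\theta'}(j,x)=\Upsilon^{\xi_j+\varepsilon\theta'w_{t+1}}(x).$$
By (3), the objective (1) is the discretized left side of (7), up to a positive factor and a function of $\theta'$. By Lemma B.3, runs started in $[1/m,1]$ remain there. ∎

*Justification of Remark 3.4.* The task has finitely many transitions, so the empirical objective converges almost surely to (1), uniformly on $[0,1]^2$. Lemma B.3 then applies to it, using the remaining half of the tolerance.

If $\kappa=1$, then $\rho$ is the on-policy visitation distribution. If $\kappa>1$, add at each state an action that ends the episode, and make every member of the model exact on these new pairs. A behavior policy that takes this action with probability $1-1/\kappa$ visits the original pairs in proportion to $\rho$, and has $\pi/b\le\kappa$.

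### B.5 Necessity in Theorem 3.2

**(b)⇒(c).** The one-step tasks of Appendix B.2 have shift zero, so (b) implies (B). Fix $c\in(0,1)$, a positive probability vector $(p_j)$, rewards $r_j$, and laws $P_j,Q_j$. We claim that
$$\mathfrak d\Big(\sum_jp_jg_{r_j,c}P_j,\ \sum_jp_jg_{r_j,c}Q_j\Big)\le c^\lambda\sum_jp_j\,\mathfrak d(P_j,Q_j).\tag{8}$$
Put $P_j^u=(1-u)P_j+uQ_j$ and $\bar P^u=\sum_jp_jg_{r_j,c}P_j^u$, and define
$$f_1(u)=\mathfrak d(\bar P^0,\bar P^u),\qquad f_2(u)=c^\lambda\sum_jp_j\,\mathfrak d(P_j,P_j^u).$$

*Step 1: $f_2-f_1$ is convex.* Suppose not. Since this function is continuous, some bump $k$ satisfies
$$A_1:=\int k''f_1\ >\ A_2:=\int k''f_2.$$
Fix an integer $L$ with $A_1(L-1)>A_2(L+1)$. For a large integer $K$, put
$$\gamma=c^{1/K},\qquad\kappa=\gamma^{-\lambda},\qquad n=2L+K.$$

Build a ladder whose levels $0,\dots,L$ form a single path. From level $L$ it enters branch $j$ with probability $p_j$ and reward $r_j$. All other transitions are deterministic with zero reward. Branch $j$ ends with payoff $g_{\gamma^{-L}}P_j^u$. The return law is then $g_{\gamma^{L-t}}\bar P^u$ at level $t\le L$, and $g_{\gamma^{L+K-t}}P_j^u$ at level $t>L$ of branch $j$.

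Let $K\to\infty$ with $L$ fixed, so that $\gamma\to1$ while $\kappa^{-K}=c^\lambda$. By continuity of $\mathfrak d$,
$$a_i\to A_1\quad\text{and}\quad a_{L+K+i}\to A_2\qquad(0\le i<L).$$
Choose the ramp $w_t=\min\{t,L,n-t\}/L$. The $K$ middle terms of (5) vanish, and the others sum to
$$\sum_{i<L}\frac{i\,a_i-(L-i)\,a_{L+K+i}}{L^2}\ \longrightarrow\ \frac{A_1(L-1)-A_2(L+1)}{2L}>0.$$
For large $K$, Lemma B.4 contradicts (b).

*Step 2: conclusion.* The convex function $f_2-f_1$ vanishes at zero, so for $u\in(0,1]$,
$$f_2(1)-f_1(1)\ge\frac{f_2(u)-f_1(u)}u\ge-\frac{f_1(u)}u.$$
The right side tends to zero as $u\downarrow0$, by Lemma B.1. This proves (8).

Replacing $r_j$ by $cr_j$ and letting $c\uparrow1$ extends (8) to $c=1$. Properties (S$_\lambda$) and (C) are special cases. Property (L) follows by applying (8) to translations by $r$ and by $-r$.

**(d)⇒(c).** Let $\lambda'<\lambda$. If $\kappa\le\gamma^{-\lambda'}$, then (2) gives $\mathcal E(\Upsilon_t)\to0$ on any realizable segment. By compactness, $\Upsilon_t\to\Upsilon_\pi$. So (b) holds at $\lambda'$, and $\mathfrak d$ is $\lambda'$-admissible. Let $\lambda'\uparrow\lambda$. ∎

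### B.6 Proof of Proposition 3.5

For the RBF and Matérn losses, a change of variables gives
$$\mathfrak d(g_cP,g_cQ)=c^{-d}\int|\hat P-\hat Q|^2(\xi)\,\omega(\xi/c)\,d\xi.\tag{9}$$
Since $\omega$ is radially decreasing, (S$_{-d}$) holds. Together with Appendix A, this shows that every row of Table 1 is $\lambda$-admissible. Theorem 3.2 gives sufficiency.

Now let $\kappa_0\gamma^\lambda>1$, and choose $n$ with $(n-1)(\kappa_0\gamma^\lambda)^{1/2}>n$. Take a ladder that is a single path with zero rewards and terminal laws $g_bP\ne g_bQ$. Apply Lemma B.4 with $\kappa=\kappa_0$ and any bump. Strict convexity of $\varphi_t$ gives $a_t>0$.

For a homogeneous loss, $a_t/a_{t+1}=\kappa_0\gamma^\lambda$. For RBF and Matérn, the ratio tends to this value as $b\to\infty$, because the integral in (9) tends to $\omega(0)\int|\hat P-\hat Q|^2\in(0,\infty)$ as $c\to\infty$. With $w_t=a_t^{-1/2}$ for $t<n$, the left side of (5) is
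$$\sum_{t=0}^{n-2}(a_t/a_{t+1})^{1/2}-n.$$
This is positive for large $b$, so some run fails to converge to $\Upsilon_\pi$. ∎

### B.7 Proof of Theorem 3.7

**(b)⇒(a).** By (3), a step applies $\mathcal T$ and then projects onto $\mathcal M$ in the $\rho$-weighted inner-product norm. The projection is nonexpansive. The calculation in (4) shows that $\mathcal T$ is $(\kappa\gamma^\lambda)^{1/2}$-Lipschitz. Banach's fixed-point theorem applies.

**(a)⇒(b).** Fix $P\ne Q$, and put $P^u=(1-u)P+uQ$ and $\varphi(u)=\mathfrak d(P,P^u)$.

*Step 1: $\varphi$ is a quadratic polynomial.* Suppose not. Then for some bump $k$, the function $\psi(u)=\int k(\xi)\varphi(\xi+u)\,d\xi$ has $\psi'''(0)\ne0$. Strict convexity of $\varphi$ gives $\psi''>0$ near zero. Choose a small $v$ with the sign of $\psi'''(0)$, so that
$$\psi'''(0)\,v>\tfrac12\{\psi''(v)-\psi''(0)\}.\tag{10}$$
Let $n=2L+1$ and $w_t=\min\{t,n-t\}/L$. Let $u_t=0$ for $t\le L$ and $u_t=v$ for $t>L$.

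Take zero-reward paths of length $n$, indexed by $\xi$ and a sign $\sigma=\pm1$, with terminal payoff $P^{\xi+v}$. Give level $t$ weight proportional to $k(\xi)\kappa^{-t}$, where $\kappa=\gamma^{1-\lambda}$. Use the model
$$\Upsilon_\theta(\xi,\sigma,t)=g_{\gamma^{n-t}}P^{\xi+u_t+\sigma\varepsilon\theta w_t},\qquad\theta\in[-1,1].$$
Write $H(u,u')=\psi(u')-\psi(u)-\psi'(u)(u'-u)$. By (3) and (6), as $\gamma\uparrow1$ the objective converges uniformly, up to a positive factor and a function of $\theta'$, to
$$\sum_{\sigma=\pm1}\sum_{t<n}H\big(u_t+\sigma\varepsilon\theta w_t,\ u_{t+1}+\sigma\varepsilon\theta'w_{t+1}\big).$$

Subtract the value at $\theta=\theta'=0$ and divide by $\varepsilon^2$. The first-order terms cancel between the two signs. Also
$$\partial_1^2H=\psi''(u)-\psi'''(u)(u'-u),\qquad\partial_1\partial_2H=-\psi''(u).$$
The uniform limit as $\varepsilon\downarrow0$ is therefore $S\theta^2-2S'\theta\theta'$ plus a function of $\theta'$, where
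$$S=\sum_{t<n}\psi''(u_t)w_t^2-\psi'''(0)v,\qquad S'=\sum_{t<n}\psi''(u_t)w_tw_{t+1}.$$
For large $L$ we have $S>0$, and (10) gives
$$S'-S=\psi''(0)\frac{L-1}{2L}-\psi''(v)\frac{L+1}{2L}+\psi'''(0)v>0.$$

Fix such an $L$. Then fix $\varepsilon$ small, discretize $k$ finely, and take $\gamma$ close to 1. This gives a finite task with $\kappa\gamma^\lambda=\gamma<1$, to which Lemma B.3 applies with $m=S'/S$. Runs started at $\theta=1$ and $\theta=-1$ remain in disjoint closed intervals, contradicting (a).

*Step 2: the inner product.* By Step 1 and Lemma B.1, $\mathfrak d(P,P^u)=u^2\mathfrak d(P,Q)$. Likewise $\mathfrak d(Q,P^u)=(1-u)^2\mathfrak d(Q,P)$. Their difference is affine in $u$ by (B), so $\mathfrak d$ is symmetric.

The rest is the known fact that symmetric Bregman divergences are quadratic [3, 19]. Fix $P_0$ and define
$$\langle P-P_0,\,Q-P_0\rangle=\tfrac12\{\mathfrak d(P_0,P)+\mathfrak d(P_0,Q)-\mathfrak d(P,Q)\}.$$
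The right side is symmetric, affine in each argument by (B), and zero at $Q=P_0$. It therefore extends to a symmetric bilinear form on the span of $\mathcal P-\mathcal P$, with $\|P-Q\|^2=\mathfrak d(P,Q)$. Every element of this span is a multiple of some $P-Q$, so the form is positive definite. ∎

### B.8 A variance inequality

**Lemma B.5.** Assume (B) and (C), and let $\mathfrak d\le B$ on $\mathcal P_0\times\mathcal P_0$ for a convex set $\mathcal P_0$. Let $\Psi\in\mathcal P_0$ be random with mean $P^*$. Suppose that $\Psi$ is finitely valued, or that $\mathcal P_0$ is closed under mixtures and Assumption 3.8(ii) holds. For $P\in\mathcal P_0$, put $\ell=\mathfrak d(P,\cdot)-\mathfrak d(P^*,\cdot)$. Then
$$\mathbb E\,\ell(\Psi)=\mathfrak d(P,P^*),\qquad\operatorname{Var}\ell(\Psi)\le16B\,\mathfrak d(P,P^*).$$

*Proof.* The identity holds because $\ell$ is affine.

*Step 1: a quadratic bound on segments.* For $Q,Q'\in\mathcal P_0$ and $|s|\le1$, let $M_s=\frac{1+s}2Q+\frac{1-s}2Q'$. We show that
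$$\mathfrak d(M_0,M_s)\le2Bs^2.\tag{11}$$
By symmetry, take $s>0$. Let $\sigma(x)$ be the slope of the affine map $y\mapsto\mathfrak d(M_0,M_y)-\mathfrak d(M_x,M_y)$. Then
$$\mathfrak d(M_x,M_y)+\mathfrak d(M_y,M_x)=(y-x)\{\sigma(y)-\sigma(x)\}.$$
Hence $\sigma$ is nondecreasing and $\sigma(1)-\sigma(-1)\le B$. By (C), the function $e(x)=s\{\sigma(x+s)-\sigma(x)\}$ is convex.

Put $J=\lfloor1/s\rfloor$ and average $e$ over the points $js$ with $|j|<J$. The sum telescopes, giving
$$\mathfrak d(M_0,M_s)\le e(0)\le\frac{sB}{2J-1}\le2Bs^2.$$

*Step 2: tilting the target.* Let $V=\operatorname{Var}\ell(\Psi)$ and $U=-\{\ell(\Psi)-\mathbb E\ell(\Psi)\}/(8B)$, so that $|U|\le\frac14$. Put $\tilde P=\mathbb E[(1+U)\Psi]$. Let $(\Psi',U')$ be an independent copy of $(\Psi,U)$, and form $M_s$ from $Q=\Psi$ and $Q'=\Psi'$. Then $P^*=\mathbb EM_0$ and $\tilde P=\mathbb EM_{U-U'}$. By (C) and (11),
$$\mathfrak d(P^*,\tilde P)\le2B\,\mathbb E(U-U')^2=\frac V{16B}.$$
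Since $\ell$ is affine, $\ell(\tilde P)=\mathfrak d(P,P^*)-V/(8B)$. Therefore
$$0\le\mathfrak d(P,\tilde P)=\ell(\tilde P)+\mathfrak d(P^*,\tilde P)\le\mathfrak d(P,P^*)-\frac V{16B}.\qquad∎$$

### B.9 Proof of Proposition 3.6

Suppose that $\mathfrak d$ is $\lambda$-admissible with $\lambda>2$. Work on a coordinate axis, and let $B=\max\{\mathfrak d(\delta_0,\delta_1),\mathfrak d(\delta_1,\delta_0)\}$. By (L) and (S$_\lambda$), we have $\mathfrak d(\delta_x,\delta_y)\le B|x-y|^\lambda$ for $x,y\in[0,1]$. By (C), applied to product couplings, $\mathfrak d\le B$ on finitely supported laws on $[0,1]$.

Put $P_i=\frac12\delta_{i/n}+\frac14\delta_0+\frac14\delta_1$ and $\ell_i=\mathfrak d(P_{i+1},\cdot)-\mathfrak d(P_i,\cdot)$. Apply Lemma B.5 to $\Psi=\delta_Y$ with $Y\sim P_i$:
$$\tfrac1{16}\{\ell_i(\delta_0)-\ell_i(\delta_1)\}^2\le\operatorname{Var}\ell_i(\Psi)\le16B\,\mathfrak d(P_{i+1},P_i)\le8B^2n^{-\lambda}.$$
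The sum $\ell=\sum_{i<n}\ell_i$ equals $\mathfrak d(P_n,\cdot)-\mathfrak d(P_0,\cdot)$. Hence
$$\mathfrak d(P_n,P_0)+\mathfrak d(P_0,P_n)=\ell(P_0)-\ell(P_n)=\tfrac12\{\ell(\delta_0)-\ell(\delta_1)\}\le6Bn^{1-\lambda/2}.$$
The left side is positive and does not depend on $n$, while the right side tends to zero. This is a contradiction. ∎

### B.10 Proof of Theorem 3.9

*Step 1: a deterministic recursion.* Let $\mathbb P_N$ denote the sample average, and define
$$\ell_\Upsilon=\mathfrak d\big(\Upsilon(X),\Psi(\Upsilon_\pi)\big)-\mathfrak d\big(\Upsilon_\pi(X),\Psi(\Upsilon_\pi)\big),$$
$$v_\Upsilon=\gamma^\lambda\sum_{a'}\pi(a'|S')\,\mathfrak d\big(\Upsilon(S',a'),\Upsilon_\pi(S',a')\big).$$
Apply Lemma B.2 to tuples indexed by the observations, with $Q_i=\Psi_i(\Upsilon_{t-1})$ and $Q_i^*=\Psi_i(\Upsilon_\pi)$. Admissibility gives $D(Q,Q^*)\le\mathbb P_Nv_{\Upsilon_{t-1}}$. Thus, for every $\Upsilon^\circ\in\mathcal M$,
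$$\mathbb P_N\ell_{\Upsilon_t}\le\mathbb P_N\ell_{\Upsilon^\circ}+\mathbb P_Nv_{\Upsilon_{t-1}}.\tag{12}$$
The classes $\{\ell_\Upsilon\}$ and $\{v_\Upsilon\}$ do not depend on $t$, so one event will control all iterations.

*Step 2: uniform deviations.* By Lemma B.5, applied conditionally on $X$, and by Definition 2.1,
$$\mathbb E\ell_\Upsilon=\mathcal E(\Upsilon),\qquad\mathbb E\ell_\Upsilon^2\le17\,\mathcal E(\Upsilon),\qquad\mathbb Ev_\Upsilon^2\le\mathbb Ev_\Upsilon\le\zeta\,\mathcal E(\Upsilon).$$
Both classes are bounded by 1, and both are 1-Lipschitz images of $(\mathcal M,m)$ in the supremum norm. For either class $\{f_\Upsilon\}$ and $0<r\le2$, put
$$Z(r)=\sup_{\mathcal E(\Upsilon)\le r}|(\mathbb P_N-\mathbb E)f_\Upsilon|,$$
with $Z(r)=0$ if the set is empty.

We use two standard results for a class bounded by 1 with second moments below $s^2$. Let $J=\int_0^s\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$ be its $L_2$ bracketing integral.

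- The expected supremum satisfies $\mathbb EZ\lesssim J/\sqrt N+J^2/(s^2N)$ [18, Lemma 3.4.2].
- With probability at least $1-e^{-y}$, we have $Z\lesssim\mathbb EZ+s\sqrt{y/N}+y/N$ [8].

Here $s^2=18r$ and $J\lesssim r^{(2-\alpha)/4}$. So, with probability at least $1-e^{-y}$,
$$Z(r)\le C_1\Big\{\frac{r^{(2-\alpha)/4}}{\sqrt N}+\frac{r^{-\alpha/2}}N+\sqrt{\frac{ry}N}+\frac yN\Big\}.\tag{13}$$

Let $\eta=(1-\zeta)/4$ and
$$r_*=K\Big\{(N\eta^2)^{-2/(2+\alpha)}+\frac{\log(2/\delta)}{N\eta^2}\Big\}.$$
If $r_*\ge1$, the theorem is trivial because $\mathcal E\le1$. Otherwise apply (13) to both classes at each $r_j=2^jr_*\le2$, $j\ge0$, with $y_j=\log(2^{j+2}/\delta)$. The failure probabilities sum to at most $\delta$.

Each term in the braces of (13) is $O(K^{-1/2})\,\eta r_j$. For $K$ large, depending only on $A$ and $\alpha$, we therefore have $Z(r_j)\le\eta r_j/2$ for all $j$. Choosing the least $j$ with $\mathcal E(\Upsilon)\le r_j$ gives
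$$|(\mathbb P_N-\mathbb E)f_\Upsilon|\le\eta\{\mathcal E(\Upsilon)+r_*\}\qquad\text{for all }\Upsilon\in\mathcal M.\tag{14}$$

*Step 3: iteration.* Substituting (14) into (12) and minimizing over $\Upsilon^\circ$ yields
$$(1-\eta)\,\mathcal E(\Upsilon_t)\le(1+\eta)\inf_{\mathcal M}\mathcal E+(\zeta+\eta)\,\mathcal E(\Upsilon_{t-1})+3\eta r_*.$$
We have $(1-\eta)-(\zeta+\eta)=2\eta$ and $(\zeta+\eta)/(1-\eta)\le(1+\zeta)/2$. Since $\mathcal E(\Upsilon_0)\le1$, iterating gives
$$\mathcal E(\Upsilon_T)\le\Big(\frac{1+\zeta}2\Big)^T+\frac{1+\eta}{2\eta}\inf_{\mathcal M}\mathcal E+\frac32r_*.$$
Finally, $(1+\eta)/(2\eta)\le3/(1-\zeta)$. ∎
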